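# On the tractability of WIDTIO insertion into $\mathcal{ALCHI}$ knowledge bases with equality assertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When facts are inserted into a knowledge base under the WIDTIO principle, an old fact survives if it belongs to every maximal subset of the closed ABox that is consistent with the new facts. We study the data complexity of deciding survival for each individual $\mathcal{ALCHI}$ TBox, assuming that ABoxes may contain equality assertions and that the old ABox is given in closed form. We identify a decidable property of TBoxes, called tameness. For every TBox that is not tame, the problem is coNP-hard. For every tame TBox, it reduces to finding a bounded number of disjoint paths with prescribed labels in a finite group determined by the TBox. It is therefore polynomial when this group is abelian, even though conflicts may be arbitrarily large and the TBox need not be Horn. For non-abelian groups we give no polynomial algorithm. We prove instead that all tame TBoxes are tractable if and only if, for every finite group, a single path with a prescribed label can be found in polynomial time.

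## 1 Introduction

A Description Logic (DL) knowledge base consists of a TBox, which describes a domain in general terms, and an ABox, which records facts about individuals. New facts may contradict the stored ones, and consistency can usually be restored in many ways. The principle *When In Doubt Throw It Out* (WIDTIO) [9, 17] avoids choosing among them: it keeps an old fact only if every minimal change keeps it.

Lenzerini and Savo [12] applied this principle to the deductive closure of the ABox. They obtained an operator that is deterministic, is independent of syntax, and stays within the original language. They also showed that it is tractable for each fixed TBox of $\textit{DL-Lite}_{A,id}$. Their algorithm enumerates the minimal conflicts, which in that logic have bounded size.

This leaves open which ontologies admit tractable WIDTIO insertion. Hardness results for whole logics do not settle the matter, since each of them exhibits just one difficult TBox.

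We address the question for every TBox of the expressive logic $\mathcal{ALCHI}$, in the following setting.

1. The TBox is fixed, and only the ABox evolves.
2. ABoxes may contain equalities between individuals, as with `owl:sameAs`. Our lower bounds need such assertions. Our upper bounds hold with or without them.
3. The old ABox is given in closed form, and the task is to decide which of its facts survive. This separates the cost of evolution from that of instance checking.

We show that the answer is governed by the binary relations that ABoxes can enforce between two individuals. Either these relations have a rigid form, which we call *tame*, or the problem is coNP-hard. Under a tame TBox, every minimal conflict consists of boundedly many facts and boundedly many paths, and the paths can be rerouted as long as their labels in a finite group are preserved. This gives an algorithm that searches for disjoint paths and never enumerates conflicts.

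By a theorem of Huynh [10], the algorithm is polynomial when the group is abelian. We also show that labelled paths are unavoidable: the prescribed-label path problem of any finite group is an instance of insertion under some tame TBox.

Section 2 fixes notation. Section 3 states the classification and compares it with earlier work. Section 4 proves the lower bound. Section 5 analyses conflicts under tame TBoxes, and Section 6 presents the algorithm.

## 2 Preliminaries

**The description logic $\mathcal{ALCHI}$.** A role is a role name or its inverse. Concepts are built from concept names by Boolean connectives and the restrictions $\exists R.C$ and $\forall R.C$. A TBox $\mathcal T$ is a finite set of concept inclusions and role inclusions. Throughout, $\mathcal T$ is fixed and satisfiable, and *bounded* means bounded by a function of $\mathcal T$.

An ABox is a finite set of atoms $A(x)$, $r(x,y)$ and $x\approx y$, where $A$ and $r$ occur in $\mathcal T$. We make no unique name assumption. An ABox is *consistent* if it has a common model with $\mathcal T$. It is *closed* if it contains every atom over its individuals that it entails together with $\mathcal T$.

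**Templates and networks.** From $\mathcal T$ one can compute a finite structure $\mathfrak B$ such that an equality-free ABox is consistent if and only if it maps homomorphically to $\mathfrak B$ [2, 13]. Its elements are the types realized in models of $\mathcal T$. Merging equal individuals shows that the same holds with equalities, if $\approx$ is read as identity.

We replace $\mathfrak B$ by its core, so that all its endomorphisms are automorphisms. We call it the *template* and denote its domain by $D$.

A unary or binary relation on $D$ is *definable* if it is obtained from the relations of $\mathfrak B$, equality and the singletons $\{d\}$ by conjunction and existential quantification. A *network* is a finite family of constraints $U(x)$ and $R(x,y)$ with definable $U$ and $R$. We regard $R(x,x)$ as unary. Thus an ABox is a network, and it is consistent exactly when it has a solution in $D$. The projection of the solutions of a network onto one or two variables is definable.

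The *lists* of $R(x,y)$ are the unary constraints $\operatorname{dom}R$ at $x$ and $\operatorname{ran}R$ at $y$. A unary constraint is its own list. A *loop* of $R$ is an element $a$ with $(a,a)\in R$. Relations are composed from left to right.

**Labelled graphs.** For a group $\Gamma$, a $\Gamma$-labelled graph is a multigraph whose edges have an orientation and a label in $\Gamma$. An edge can also be traversed backwards, and then contributes the inverse label. A walk with successive contributions $\gamma_1,\dots,\gamma_m$ has label $\gamma_m\cdots\gamma_1$.

The problem $\mathrm{Paths}_k(\Gamma)$ takes such a graph and at most $k$ triples $(s_i,t_i,\gamma_i)$, with all terminals distinct. It asks for vertex-disjoint paths from $s_i$ to $t_i$ with labels $\gamma_i$. We use the following result, which for the trivial group is due to Robertson and Seymour [15].

**Theorem 1 (Huynh [10, Theorem 1.1]).** *For every fixed $k$ and fixed finite abelian group $\Gamma$, $\mathrm{Paths}_k(\Gamma)$ is solvable in polynomial time.*

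## 3 WIDTIO insertion and tame TBoxes

**Semantics.** Let $\mathcal A$ be a closed consistent ABox, and let $F$ be a consistent ABox to be inserted.

**Definition 1.** The problem $\mathrm{Keep}_{\mathcal T}$ takes such $\mathcal A$ and $F$, and a fact $\alpha\in\mathcal A$. It asks whether $\alpha$ belongs to every maximal $\Sigma\subseteq\mathcal A$ for which $\Sigma\cup F$ is consistent.

A *witness* is a set $S\subseteq\mathcal A$ such that $F\cup S$ is consistent and $F\cup S\cup\{\alpha\}$ is not. The fact $\alpha$ is thrown out if and only if there is a witness (compare [12, Theorem 7]). Indeed, a maximal $\Sigma$ omitting $\alpha$ is a witness, and every witness extends to such a $\Sigma$.

The operator of [12] intersects the closures of the sets $\Sigma\cup F$. By maximality of $\Sigma$, an old fact lies in this intersection exactly when it is kept. In $\textit{DL-Lite}_{A,id}$, the result is equivalent to $F$ together with the kept facts. In richer logics it may contain further new atoms, which we do not study.

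**The classification.** A binary relation is a *product* if it has the form $U\times V$.

**Definition 2.** A relation $R$ is a *link* on a set $K$ if there are a partition of $K$ into at least two *blocks*, and a permutation $\pi$ of $K$ fixing every element of every non-singleton block, such that
$$R=\{(a,b)\in K^2:\ \pi(a)\text{ and }b\text{ lie in the same block}\}.$$

A link determines its blocks and its permutation. Every equivalence relation with at least two classes is a link.

**Definition 3.** The TBox $\mathcal T$ is *tame* if both of the following hold.

- **(T1)** Every definable binary relation is a product or a link.
- **(T2)** Let $R$ and $\theta$ be definable links on the same set, where $\theta$ is an equivalence. If $R$ has a loop, then it has one in every non-singleton class of $\theta$.

For tame $\mathcal T$, the group $\Gamma_{\mathcal T}\le\mathrm{Sym}(D)$ is generated by the permutations of the definable links, each extended by the identity.

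**Theorem 2.** *For satisfiable $\mathcal{ALCHI}$ TBoxes $\mathcal T$, with equality assertions allowed and the old ABox given in closed form, the following hold.*

1. *Tameness is decidable, and $\Gamma_{\mathcal T}$ is computable.*
2. *If $\mathcal T$ is not tame, then $\mathrm{Keep}_{\mathcal T}$ is coNP-hard.*
3. *If $\mathcal T$ is tame, then for some $k$, $\mathrm{Keep}_{\mathcal T}$ is solvable in polynomial time with an oracle for $\mathrm{Paths}_k(\Gamma_{\mathcal T})$. In particular, it is in P if $\Gamma_{\mathcal T}$ is abelian.*
4. *$\mathrm{Keep}_{\mathcal T}$ is in P for all tame $\mathcal T$ if and only if $\mathrm{Paths}_1(\Gamma)$ is in P for all finite groups $\Gamma$.*

Part 1 follows from the standard characterization of definability [8]. A nonempty relation with $m$ tuples is definable if and only if it is preserved by every homomorphism $\mathfrak B^m\to\mathfrak B$ that sends each $(d,\dots,d)$ to $d$. Hence the definable binary relations can be listed. Parts 2, 3 and 4 are Theorems 3, 6 and 7 below.

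*Example 1.* Consider a match between two teams:
$$\top\sqsubseteq Home\sqcup Away,\quad Home\sqcap Away\sqsubseteq\bot,\quad Home\sqsubseteq\forall opp.Away,\quad Away\sqsubseteq\forall opp.Home.$$
Let $\mathcal A$ be the closure of $\{opp(a,b),opp(b,c),opp(c,d),opp(d,e)\}$. Inserting $a\approx d$ creates an odd cycle. The first three facts are thrown out and the fourth is kept.

The template has two elements, and its definable binary relations are products, equality and disequality. So the TBox is tame with group $\mathbb Z_2$, and insertion is tractable. The TBox is not Horn, and it has arbitrarily large minimal conflicts even without equalities. ∎

*Example 2.* Suppose roles occur in concept inclusions only in the form $\exists R.\top$, as in the Boolean extension of *DL-Lite* with role inclusions [1]. A model remains a model if we add an $r$-edge, together with the implied role edges, from an instance of $\exists r.\top$ to an instance of $\exists r^-.\top$. So all roles are products in the template. Every definable link is then an identity relation, and the TBox is tame with trivial group. ∎

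*Example 3.* Let $\mathcal T=\{A\sqcap\exists r.B\sqsubseteq\bot\}$. The ABox $\{A(b),r(b,c),r(a,c),r(a,d),B(d)\}$ is consistent, and adding $r(b,d)$ makes it inconsistent. So $r$ is neither a product nor a link, and $\mathrm{Keep}_{\mathcal T}$ is coNP-hard. Without equalities, minimal conflicts have at most three facts. This shows that part 2 depends on equality assertions. ∎

**Comparison with related work.** The closest work is [12]. Instance-level updates in *DL-Lite* were later shown to be first-order rewritable [6], whereas WIDTIO is coNP-hard if the TBox evolves too [18]. Identification assertions and role disjointness are not available in $\mathcal{ALCHI}$, so Theorem 2 does not subsume the algorithm of [12].

Membership in a minimal conflict is also studied through intersections of repairs, which are coNP-hard for $\mathcal{EL}_\bot$ [16], and as relevance to an entailment [3, 4, 14]. As summarized in [3], the known data complexity results give tractability when minimal supports are bounded, and hardness for languages allowing unbounded supports. Theorem 2 works at the level of individual TBoxes, and its tractable side contains TBoxes with unbounded conflicts.

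Classifying individual TBoxes through constraint satisfaction is an idea of Lutz and Wolter [13], who applied it to query answering. Our reductions adapt paths with forbidden pairs [7]. The graph algorithm of Theorem 1 is used as a black box.

## 4 Insertion under TBoxes that are not tame

We first show that definable constraints may be used freely in the inserted ABox.

**Lemma 1.** *Let $G$ be a satisfiable network, $X$ a set of equalities between its variables, and $\alpha\in X$. One can build in polynomial time an instance of $\mathrm{Keep}_{\mathcal T}$ that has a witness if and only if, for some $S\subseteq X$, the network $G\cup S$ is satisfiable and $G\cup S\cup\{\alpha\}$ is not.*

*Proof.* Put into $F$ a copy of $\mathfrak B$ and the definitions of the constraints of $G$, with fresh individuals for quantified variables. Express singletons by equalities with individuals of the copy. Every solution is an automorphism on the copy, so after composing with its inverse we may assume that it is the identity there.

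For each equality $x=y$ in $X$, take fresh $x',y'$. Put $x\approx x'$ and $y\approx y'$ into $F$, and put $x'\approx y'$ into $\mathcal A$. Models of $\mathcal T$ are closed under disjoint union and tree unravelling. So closing $\mathcal A$ adds only reversed equalities and atoms that hold in all models of $\mathcal T$. These do not affect the existence of a witness. ∎

All our reductions start from a CNF formula with $m\geq1$ nonempty clauses and $n\geq 1$ variables, and use two undirected graphs.

- The graph $\mathcal P$ has vertices $s=p_0,\dots,p_m=u$. For each occurrence $o$ of a literal in clause $i$, it has a vertex $x_o$ adjacent to $p_{i-1}$ and $p_i$.
- The graph $\mathcal Q$ has vertices $w=q_0,\dots,q_n=t$. Two internally disjoint paths join $q_{j-1}$ to $q_j$, one for each truth value of variable $j$. Each has an inner vertex $y_o$ for every occurrence $o$ falsified by that value. We then subdivide every edge of $\mathcal Q$.

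The vertices $x_o$ and $y_o$ are *contacts*, and are *partners* of each other. All other vertices are *plain*. Every edge has a plain end, and every $s$–$u$ path in $\mathcal P$ contains all plain vertices of $\mathcal P$.

A *good pair* consists of an $s$–$u$ path in $\mathcal P$ and a $w$–$t$ path in $\mathcal Q$ that together contain no two partners. A good pair exists if and only if the formula is satisfiable.

The set $X$ consists of $\alpha$ and the edges of both graphs, read as equalities. When we write $\alpha$ as $z=d$ with $d\in D$, we mean an equality between $z$ and a fresh variable that $G$ fixes to $d$. The *clusters* of $S\subseteq X$ are the connected components formed by its equalities. In every construction below, it is immediate that $G$ itself is satisfiable.

A relation $R$ is *rectangular* if $(a,c),(a,d),(b,c)\in R$ implies $(b,d)\in R$.

**Lemma 2.** *If some definable relation is not rectangular, then $\mathrm{Keep}_{\mathcal T}$ is coNP-hard.*

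*Proof.* Let $R,a,b,c,d$ be a counterexample. Let $G$ consist of $s=b$, $t=d$, all $R(x_o,y_o)$, and $R(u',w)$ for a fresh $u'$. Let $\alpha$ be $u=u'$.

The edges of a good pair form a witness. Assign $b$ and $d$ to the two paths, $a$ to $u'$ and the rest of $\mathcal P$, and $c$ to the rest of $\mathcal Q$. Adding $\alpha$ would require $(b,d)\in R$.

Conversely, let $S$ be a witness. No two partners lie in the clusters of $s$ and $t$. For the clusters of $S\cup\{\alpha\}$, assign $b$ to that of $s$, $d$ to that of $t$, and $a$ or $c$ elsewhere as before. This assignment can violate only $R(u',w)$, so it does violate it. The two clusters therefore contain a good pair. ∎

From now on in this section, assume that all definable binary relations are rectangular. Each is then a union of nonempty *rectangles* $C_i\times C_i'$, with pairwise disjoint left sides and pairwise disjoint right sides.

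**Lemma 3.** *Let $R$ be definable with at least two rectangles. Put $K=\operatorname{dom}R$, $K'=\operatorname{ran}R$ and $J=K\cap K'$. Then $\mathrm{Keep}_{\mathcal T}$ is coNP-hard in each of the following cases.*

1. *There are $a\in K\setminus K'$ and $b'$ with $(a,b')\notin R$, such that either $b'$ is a loop of $R$, or $R$ has no loop and $b'$ lies on a directed cycle of $R$.*
2. *$J$ is contained in one left side and in one right side.*

*Proof.* Identify each contact with its partner. Constrain the plain vertices of $\mathcal P$ to $K$ and those of $\mathcal Q$ to $K'$, and add $R(u,w)$. We use the following observation.

(†) Suppose there is no good pair, and the cluster of $s$ contains $u$ but no plain vertex of $\mathcal Q$. Then it contains all plain vertices of $\mathcal P$, and $w$ and $t$ lie in different clusters.

Indeed, the cluster of $s$ uses no edge of $\mathcal Q$, so it contains an $s$–$u$ path of $\mathcal P$. The cluster of $w$ then uses no edge of $\mathcal P$, and a $w$–$t$ path in it would complete a good pair.

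*Case 1.* Add $s=a$ to $G$ and let $\alpha$ be $t=b'$. Choose $a'$ with $(a,a')\in R$. A good pair gives a witness, with values $a$ and $a'$ on its paths.

Suppose there is no good pair and $G\cup S$ is satisfiable. We satisfy $\alpha$ as well. The cluster of $s$ contains no plain vertex of $\mathcal Q$, and we assign $a$ to it. Note that all elements on cycles of $R$ belong to $J$.

- If this cluster contains $u$, use (†). Assign $a'$ to the cluster of $w$ and $b'$ to the remaining clusters.
- If it does not contain $u$ and $b'$ is a loop, assign $b'$ to all remaining clusters.
- Otherwise $R$ has no loop, so $u$ and $w$ lie in different clusters. One of these two does not contain $t$. Give it the predecessor or successor of $b'$ on the cycle, as $R(u,w)$ requires. Assign $b'$ to the remaining clusters.

*Case 2.* Choose $b\in K$, taking $b\in J$ if $J\neq\emptyset$. Choose $a'\in K'$ with $(b,a')\notin R$. If $a'\in J$, we may take $a'=b$, since both lie in the same right side. Add $t=a'$ to $G$ and let $\alpha$ be $s=b$. A good pair gives a witness, with a predecessor of $a'$ on the first path and $a'$ on the second.

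Suppose there is no good pair and $h$ solves $G\cup S$. Change $h$ to $b$ on the cluster of $s$.

- If this cluster contains a plain vertex of $\mathcal Q$, its old value was in $J$. The change preserves $R(u,w)$ and the constraints $K$ and $K'$. If the cluster contains $t$, then $a'\in J$, so $a'=b$.
- If it contains neither $u$ nor a plain vertex of $\mathcal Q$, no constraint is violated.
- Otherwise (†) applies, and we also change the cluster of $w$ to a successor of $b$.

In each case we obtain a solution of $G\cup S\cup\{\alpha\}$. ∎

**Theorem 3.** *If $\mathcal T$ is not tame, then $\mathrm{Keep}_{\mathcal T}$ is coNP-hard.*

*Proof.* We may assume that neither Lemma 2 nor Lemma 3 applies.

*Step 1. If $\theta$ is a definable equivalence on $Z$, and a definable $U\subseteq Z$ meets two classes, then $U$ is a union of classes.*

Otherwise take $a\notin U$ in a class meeting $U$, and $b'\in U$ in another class. Lemma 3(1) then applies to $\theta\cap(Z\times U)$.

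*Step 2. A definable relation with at least two rectangles has equal domain and range.*

Let $R$ be a counterexample, with $K,K',J$ as above. Passing to the converse if necessary, assume $K\not\subseteq K'$. By Step 1 for $R\circ R^{-1}$, the proper subset $J$ of $K$ either lies in one left side or is a union of left sides. So some left side is disjoint from $K'$. Take $a$ in it.

Suppose $R$ has a directed cycle. Let $b'$ be a loop if there is one, and otherwise any element of a cycle. It has a predecessor in $J$, so $(a,b')\notin R$, and Lemma 3(1) applies. Hence $R$ is acyclic.

Now choose, among the acyclic definable relations with at least two rectangles, one minimizing $|K|+|K'|$. Acyclicity makes $J$ a proper subset of both $K$ and $K'$. If $J$ met two left sides, restricting the domain to $J$ would give a smaller such relation. The same holds for right sides. So Lemma 3(2) applies, a contradiction.

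*Step 3. If (T1) fails, the problem is coNP-hard.*

By Step 2, some definable $R$ with equal domain and range has a rectangle $C\times C'$ where $C\ne C'$ and the two sets are not both singletons. Passing to the converse if necessary, assume $|C|\ge|C'|$. Then $|C|\ge2$ and $C\not\subseteq C'$. The set $C$ is definable. Choose $a\in C\setminus C'$ and $b\in C\setminus\{a\}$, taking $b\in C'$ if $C\cap C'\neq\emptyset$.

Let $G$ constrain all plain vertices to $C$, and let it contain $u=w$, $t=a$ and all $R(y_o,x_o)$. Let $\alpha$ be $s=b$. We count $u=w$ when forming clusters. Call a contact *free* if no edge of $S$ meets it. Since $C\subseteq\operatorname{dom}R=\operatorname{ran}R$, a free contact can match any value in $C$ of its partner.

A good pair gives a witness, by assigning $a$ to all vertices except the free contacts.

Conversely, let $h$ solve $G\cup S$. If $s$ and $t$ share a cluster, it contains a good pair, because $(a,a)\notin R$. Otherwise change $h$ to $b$ on the cluster of $s$, and readjust the free contacts. If neither $x_o$ nor $y_o$ is free, then $h(y_o)\in C$ and $h(x_o)\in C\cap C'$. In that case $b\in C\cap C'$, and $R(y_o,x_o)$ still holds. So $S$ is not a witness.

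*Step 4. If (T1) holds and (T2) fails, the problem is coNP-hard.*

Let $R$ and $\theta$ be a counterexample, where $R$ has a loop $c$ but none in the non-singleton class $C$. Then $C$ meets two blocks of $R$. By (T1), $R\cap(C\times D)$ is a link on $C$. Fix $(a',a)\in R\cap C^2$.

Let $G$ consist of $R(s,u)$, $t=a$ and all $\theta(x_o,y_o)$. Let $\alpha$ be $u=w$. Given a good pair, assign $a$ to its second path and to the partners of the contacts on that path, and assign $c$ elsewhere. Adding $\alpha$ would make $a$ a loop. So the edges of the pair form a witness.

Conversely, let $S$ be a witness. Then $s$ and $u$ share a cluster. Otherwise we could satisfy $\alpha$ too, by assigning $a'$ to the cluster of $s$ and $a$ elsewhere. Every solution gives this cluster a loop of $R$, hence a value outside $C$.

Let $Y$ be the set of vertices connected to $t$ by edges of $S$ and $\theta$-constraints. Solutions map $Y$ into $C$. So $Y$ avoids the cluster of $s$, which contains all plain vertices of $\mathcal P$. Moreover $w\in Y$, since otherwise assigning $a$ to $Y$ and $c$ elsewhere would solve $G\cup S\cup\{\alpha\}$.

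A $w$–$t$ path in $Y$ must stay in $\mathcal Q$, and the partners of its contacts lie in $Y$. Together with an $s$–$u$ path in the cluster of $s$, it forms a good pair. ∎

## 5 Conflicts under tame TBoxes

From now on $\mathcal T$ is tame, and all sets and relations that we consider on $D$ are definable.

A link $R$ is *active on* $U$ if $U$ meets two of its blocks. It *conducts* $U$ if, in addition, $U\subseteq\operatorname{dom}R$. A *$U$-edge* of a network is a constraint whose relation is a link active on $U$. The *$U$-components* are the connected components formed by the $U$-edges. A $U$-edge is also a $U'$-edge for every $U'\supseteq U$.

**Lemma 4.**

1. *If a link $R$ is active on $U$ and $(a,b)\in R$, then $a\in U$ if and only if $b\in U$.*
2. *Let $R$ be a product, or a link not active on $U$. In any pair of $R$, a first entry in $U$ can be replaced by any element of $U\cap\operatorname{dom}R$. Likewise, a second entry in $U$ can be replaced by any element of $U\cap\operatorname{ran}R$.*
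3. *If $|K|\ge2$, there is a greatest definable equivalence $\theta_K\neq K^2$ on $K$. The permutation of any link on $K$ maps each non-singleton class of $\theta_K$ onto itself.*

*Proof.* (1) The relations $R\cap(U\times D)$ and $R\cap(D\times U)$ are not products. By (T1), each has equal domain and range.

(2) This is clear for products. For links, the old and new entries lie in the same block.

(3) Equivalence classes are definable. By (1), the classes of two proper equivalences on $K$ are nested or disjoint. So their join, which is an iterated composition, is again proper. This gives $\theta_K$.

Let $R$ be a link on $K$ with permutation $\pi$. Its blocks are the classes of $R\circ R^{-1}\subseteq\theta_K$. Hence the rectangles of $R\circ\theta_K$ are the sets $\pi^{-1}(C)\times C$, for the classes $C$ of $\theta_K$. Now apply (T1). ∎

We call the classes of $\theta_K$ the *cells* of $K$, and call a cell *big* if it is not a singleton. If $R$ conducts $K$, then $R\cap K^2$ is a link on $K$. The *coarsening* of $R$ is $(R\cap K^2)\circ\theta_K$. It holds of $(a,b)$ exactly when the permutation of $R\cap K^2$ sends the cell of $a$ to the cell of $b$. It is not active on any cell.

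Let $W$ be a union of $U$-components of a network $N$. The *local part* $N[W,U]$ consists of the $U$-edges inside $W$ and all lists of $N$ at variables of $W$.

**Lemma 5.** *Suppose $h$ satisfies all constraints of $N$ except possibly some $U$-edges inside $W$, and $h(W)\subseteq U$. Suppose $\varphi:W\to U$ solves $N[W,U]$. Then replacing $h$ by $\varphi$ on $W$ gives a solution of $N$.*

*Proof.* Only binary constraints that meet $W$ and are not $U$-edges need checking. Apply Lemma 4(2) to one entry at a time. ∎

The next lemma is the only place where the upper bound uses (T2).

**Lemma 6.** *Let $K_0\supsetneq\dots\supsetneq K_r=K$, where each $K_{i+1}$ is a big cell of $K_i$. Let $N$ be a connected network whose binary constraints are $K$-edges and whose lists all meet $K$.*

1. *If $N$ has a solution in $K_0$, then it has one in $K$.*
2. *If $K_0$ is an intersection of lists of $N$, possibly at different variables, and $N$ is satisfiable, then $N$ has a solution in $K$.*

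*Proof.* In (2), the lists in question contain $K$. By Lemma 4(1) and connectivity, every solution satisfies each of them at all variables. So (2) follows from (1). By induction, it suffices to prove (1) for $r=1$.

Let $h$ be a solution in $K_0$. By Lemma 4(1), either all its values lie in $K$ or none does. Assume that none does. A definable set meeting both $K$ and $K_0\setminus K$ contains $K$, by Lemma 4(1) for $\theta_{K_0}$. So all lists of $N$ contain $K$, and we may ignore the unary constraints.

Restrict all variables to $K_0$. Starting from one variable, add the binary constraints one at a time, keeping the network connected. We show that a solution in $K$ exists at every stage. This is clear when the new constraint introduces a new variable.

Otherwise let the new constraint be $R(x,y)$, and let $P$ be the projection of the previous solutions onto $(x,y)$. The set $\operatorname{dom}P$ meets $K$ and contains $h(x)$, so it contains $K$. Put
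$$Q=(P\circ R^{-1})\cap(\operatorname{dom}P)^2 .$$
The element $h(x)$ is a loop of $Q$. Every element of $K$ has a $Q$-successor in $K$, and no pair of $Q$ has exactly one entry in $K$. So $Q$ is a link whose domain contains $K\cup\{h(x)\}$.

Apply (T2) to $Q$ and the restriction of $\theta_{K_0}$ to this domain. We obtain a loop $a\in K$. Then $(a,b)\in P\cap R$ for some $b$, which gives a solution with $x=a$. All its values lie in $K$. ∎

For a link constraint $e$ of a network $I$, let $I-e$ be obtained by replacing $e$ with its two lists. If $I$ is unsatisfiable and $I-e$ is satisfiable, we call $e$ *essential*. The following theorem shows that the essential constraints of a conflict all transmit the same information, namely a cell of a single set $K$.

**Theorem 4.** *Let $I$ be unsatisfiable, and let $E$ be a nonempty set of essential constraints. Put $K_0=\bigcap_{e\in E}\operatorname{dom}e$. There are a chain of big cells $K_0\supsetneq\dots\supsetneq K_r=K$, with $r\ge0$, and a $K$-component $W$ of $I$, such that:*

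- *(a) every $e\in E$ conducts $K$ and lies inside $W$;*
- *(b) every $I-e$ with $e\in E$, and every satisfiable $I\setminus\{g\}$, has a solution mapping $W$ into $K$;*
- *(c) $I[W,K]$ has no solution in $K$, even after all members of $E$ are coarsened.*

*Proof.* Call the networks in (b) *relaxations*. We maintain a set $U$ and a union $W$ of $U$-components, subject to two conditions. Every member of $E$ is a $U$-edge inside $W$, and every relaxation has a solution mapping $W$ into $U$. Initially $U=D$ and $W$ contains all variables.

We use two kinds of step, each determined by some $e\in E$.

- A *domain step* takes $U'=U\cap\operatorname{dom}e$.
- A *cell step* applies if $U\subseteq K_0$ and some solution of $I-e$ maps both variables of $e$ into a big cell $U'$ of $U$.

In both cases, $I-e$ has a solution $h$ mapping both variables of $e$ into $U'$. Also, $e$ is active on $U'$. This is immediate for a domain step. For a cell step, $U'$ would otherwise lie in a non-singleton block of $e$, and $h$ would solve $I$.

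Let $W'\subseteq W$ be the $U'$-component of $e$. By Lemma 4(1), $h(W')\subseteq U'$.

For a relaxation not containing $e$, the assignment $h$ is the required solution. Let $N$ be a relaxation containing $e$, and let $h_N$ be a solution of it mapping $W$ into $U$. We claim that $N[Y,U']$ has a solution in $U'$ for every $U'$-component $Y\subseteq W'$ of $N$.

- In a domain step, if $Y$ contains $e$, then $h_N(Y)\subseteq U'$ by Lemma 4(1). If $Y$ does not contain $e$, use $h$.
- In a cell step, all lists at $Y$ meet $U'$ because of $h$, and $h_N$ is a solution in $U$. Apply Lemma 6(1).

By Lemma 5, applied with $h$, the network $N$ has a solution mapping $W'$ into $U'$.

If some $f\in E$ were not a $U'$-edge inside $W'$, then $I$ and $I-f$ would have the same local part on $W'$. Lemma 5 would then give a solution of $I$. So both conditions hold for $U'$ and $W'$.

Perform a domain step for each $e\in E$, reaching $U=K_0$. Then perform cell steps for as long as possible, and let $K$ be the final set. Statements (a) and (b) hold.

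For (c), note first that $I[W,K]$ has no solution in $K$, by (b) and Lemma 5. Suppose that coarsening a minimal set $E^*\subseteq E$ yields a solution $\varphi$ in $K$, and choose $f\in E^*$. Then $\varphi$ violates $f$ but satisfies its coarsening. So it maps both variables of $f$ into one big cell $C$, and $f$ is active on $C$.

If $E^*=\{f\}$, Lemma 5 extends $\varphi$ to a solution of $I-f$. Another cell step is then possible, a contradiction.

Otherwise choose $f'\in E^*\setminus\{f\}$. Let $N$ be $I[W,K]$ with $E^*\setminus\{f\}$ coarsened, and let $Y$ be the $C$-component of $f$ in $N$. Then $\varphi(Y)\subseteq C$, so all lists at $Y$ meet $C$.

Coarsened constraints are not $C$-edges. Hence the solution of $I-f'$ from (b) solves $N[Y,C]$ in $K$. By Lemma 6(1), this local part has a solution in $C$. Lemma 5, applied with $\varphi$, gives a solution of $N$ in $K$. This contradicts the minimality of $E^*$. ∎

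**Theorem 5.** *Let $F$ and $S$ be networks and $\alpha$ a constraint. Suppose $I=F\cup S\cup\{\alpha\}$ is unsatisfiable, and $I\setminus\{e\}$ is satisfiable for every $e\in S$. Then all but boundedly many members of $S$ are essential in $I$.*

*Proof.* Let $H$ be a minimal set of link constraints of $I$ that is unsatisfiable together with all lists of $I$. Such a set exists because a product is equivalent to its lists. If $H$ is empty, then at most $|D|$ lists at one variable have empty intersection, and $|S|\le|D|$.

Otherwise apply Theorem 4 to $H$ together with all lists, taking $E=H$. Choose a rooted spanning tree of $H$. Assigning a cell of $K$ to the root determines, along the tree, a cell for each variable. By (c), one of two things happens:

- some constraint of $H$ does not match the cells of its variables; or
- the cell of some variable misses the intersection of at most $|D|$ lists at that variable.

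Select such a constraint, or such lists, for each choice of the root's cell. Select also at most $|D|$ members of $H$ whose domains intersect in $K_0$. Add the tree paths from the root to all selected items.

The resulting network has no solution in $K$, and its lists meet $K$ by (b). By Lemma 6(2), it is unsatisfiable. Replace each selected list by the constraint of $I$ it came from. We obtain an unsatisfiable part of $I$ that consists of boundedly many constraints and boundedly many paths of constraints conducting $K$. By hypothesis, this part contains $S$.

Suppose $e\in S$ lies on one of these paths, with another constraint of the same domain $U$ on each side of it. All constraints of the path are active on $U$, since $U\supseteq K$. By Lemma 4(1), every solution of $I\setminus\{e\}$ maps both variables of $e$ into $U$. So $e$ is essential. Each path therefore has at most $2\cdot2^{|D|}$ inessential members of $S$. ∎

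## 6 Insertion under tame TBoxes

We preprocess networks by singleton arc consistency [5]. Start with $L_v=D$ for each variable $v$, and repeatedly delete $a$ from $L_v$ if arc consistency refutes $v=a$ under the current sets. This takes polynomial time.

If all refuted values of a variable are deleted together, the sets $L_v$ stay definable. Indeed, the surviving values are those allowed by every finite tree unravelling with all copies of $v$ identified.

If no $L_v$ becomes empty, we add these sets as constraints and restrict each $R(x,y)$ to $L_x\times L_y$. We call the result *reduced*. Each of its binary constraints is either $L_x\times L_y$ or a link on $L_x=L_y$.

A *$K$-node* of a reduced network is a $K$-component whose variables satisfy $K\subseteq L_v$. If this holds for one variable of the component, it holds for all.

**Lemma 7.** *Let $Y$ be a $K$-node of a reduced network $N$. One can compute in polynomial time permutations $\sigma_v$ of $K$, for $v\in Y$, such that $v\mapsto\sigma_v(a)$ solves $N[Y,K]$ for every $a\in K$. Each $\sigma_v$ maps cells to cells and, extended by the identity, belongs to $\Gamma_{\mathcal T}$.*

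*Proof.* We use induction on $|K|$. If $Y$ is a single variable, take the identity. Otherwise fix a rooted spanning tree of $K$-edges.

Let $\{a\}$ be a cell. Arc consistency does not refute the value $a$ at the root, and it leaves exactly one value at every variable of $Y$. These values form a solution. They are obtained by composing the permutations of the coarsened tree edges, and these permutations fix every big cell pointwise.

For a big cell $C$, split $Y$ into $C$-nodes and apply induction to each. Every $K$-edge in $Y$ that is not a $C$-edge contains $C^2$, so it is satisfied too.

Let $\sigma_v$ be the product of the permutations obtained at $v$ for the singleton cells and for the big cells. ∎

Taking $K=L_v$ in each component formed by the link constraints shows that reduced networks are satisfiable. So satisfiability of networks, and hence being a witness, can be tested in polynomial time.

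Now let $(\mathcal A,F,\alpha)$ be an input. Reduce $F$, regarding all individuals of the input as its variables. Restrict every constraint of $\mathcal A$ to the sets $L_v$. This does not change the witnesses.

For a set $K$ with $|K|\geq2$, *node* will mean a $K$-node of $F$. To put a node *in state* $a$ is to assign $\sigma_v(a)$ to each of its variables $v$. A constraint $R(x,y)$ of $\mathcal A$ that conducts $K$ has both variables in nodes. We give it the label
$$\sigma_y^{-1}\,\pi\,\sigma_x\in\Gamma_{\mathcal T},$$
where $\pi$ is the permutation of $R\cap K^2$. If this label sends $a$ to $b$, then $(\sigma_x(a),\sigma_y(b))\in R$.

**Definition 4.** A *scenario of size $k$* consists of:

- a definable set $K$ with $|K|\geq2$;
- a set $S_0\subseteq\mathcal A$ of at most $k$ constraints;
- an assignment $\eta$ to at most $k$ variables, which are called *marked*;
- at most $k$ *demands* $(x,y,\gamma)$, where $x$ and $y$ are marked variables lying in nodes, and $\gamma\in\Gamma_{\mathcal T}$.

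Let $F_\eta$ be $F$ with the marked variables fixed according to $\eta$. A node is *usable* if it has no marked variable, and each of its variables takes every value of $K$ in some solution of $F_\eta$.

The *graph of the scenario* has a vertex for each usable node, representing the variables of that node. For each demand $(x,y,\gamma)$, it also has two private terminals, representing $x$ and $y$. Every constraint $R(x,y)\in\mathcal A\setminus\{\alpha\}$ that conducts $K$ gives an edge, with the above label, from each vertex representing $x$ to each vertex representing $y$.

> **Algorithm** $\mathit{DecideKeep}_k(\mathcal A,F,\alpha)$
>
> 1. Reduce $F$ and restrict the constraints of $\mathcal A$.
> 2. If some set of at most $k$ constraints of $\mathcal A$ is a witness, return *thrown out*.
> 3. For each scenario of size $k$, look for vertex-disjoint paths in its graph that realize the demands. If there are such paths, take any one such family, and let $S'$ consist of $S_0$ and the constraints on the paths. If $S'$ is a witness, return *thrown out*.
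> 4. Return *kept*.

**Theorem 6.** *For every tame $\mathcal T$ there is a $k$ such that $\mathit{DecideKeep}_k$ decides $\mathrm{Keep}_{\mathcal T}$, in polynomial time with an oracle for $\mathrm{Paths}_k(\Gamma_{\mathcal T})$. If $\Gamma_{\mathcal T}$ is abelian, then $\mathrm{Keep}_{\mathcal T}$ is in P.*

*Proof.* There are polynomially many scenarios. Paths can be recovered from a decision oracle by deleting edges one at a time. The second assertion follows from the first by Theorem 1.

The algorithm answers *thrown out* only after verifying a witness. It remains to show that it finds one whenever one exists.

Let $S$ be a minimal witness, and put $I=F\cup S\cup\{\alpha\}$. Let $E$ be the set of essential members of $S$. By Theorem 5, $S\setminus E$ is bounded. If $E$ is empty, line 2 succeeds.

Otherwise take $K_0$, $K$ and $W$ from Theorem 4. By (b), there is a solution $h$ of $F\cup S$ with $h(W)\subseteq K$. Choose a nonempty $E_0\subseteq E$, of size at most $|D|$, whose domains intersect in $K_0$.

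Call a node an *anchor* if it contains a variable of $(S\setminus E)\cup E_0\cup\{\alpha\}$, and *ordinary* otherwise. There are boundedly many anchors. Regard $E$ as a labelled graph on the nodes inside $W$. The only $K$-edges of $I$ that leave an ordinary node belong to $E$. Since $W$ is connected, every component of this graph contains an anchor.

*Step 1: reducing $E$ to boundedly many threads.* In each component, choose a spanning tree rooted at an anchor. The labels of closed walks at the root form a group, generated by the fundamental cycles. Keep at most $|\Gamma_{\mathcal T}|$ non-tree edges whose cycles generate it. Keep also $E_0$, and the tree paths from the root to the anchors and to the ends of the chosen edges.

Call the resulting set $E_1$. Between any two anchors, $E$ and $E_1$ have the same walk labels.

Cut $E_1$ at the anchors and at the nodes of degree other than two. This gives boundedly many *threads*: paths, possibly with equal ends, whose inner nodes are ordinary and have degree two. Each member of $E_0$ is a thread by itself.

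*Step 2: choosing the scenario.* Let a thread have edges $e_1,\dots,e_m$, where $e_i$ is traversed from variable $x_i$ to variable $y_i$. Let $\lambda_i$ be the label of the walk $e_1,\dots,e_{i-1}$, and put
$$b_i=\lambda_i^{-1}\sigma_{x_i}^{-1}(h(x_i))\in K.$$
Starting with $i=1$, repeat the following while $i\le m$.

- Let $j\ge i$ be the last index with $b_j=b_i$.
- For $i<l\le j$, change $h$ by putting the node of $x_l$ in state $\lambda_l(b_i)$.
- If $j>i$, create the demand $(x_i,y_{j-1},\lambda_j\lambda_i^{-1})$.
- Declare $e_j$ *retained*, and continue with $i=j+1$.

The change preserves $F$, by Lemma 5. It satisfies $e_i,\dots,e_{j-1}$ and leaves $h(x_j)$ unchanged. So $h$ remains a solution of $F\cup(S\setminus E)\cup E_1$. There are at most $|K|$ rounds per thread, and every demand $(x,y,\gamma)$ satisfies
$$\gamma\,\sigma_x^{-1}(h(x))=\sigma_y^{-1}(h(y)).\tag{1}$$

Let $S_0$ consist of $S\setminus E$ and the retained edges. Mark the variables of $S_0$, of $\alpha$ and of the demands, and let $\eta$ be the restriction of $h$ to them. This scenario has bounded size, which determines $k$.

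The inner nodes of each piece $e_i,\dots,e_{j-1}$ contain no marked variable. They are usable by Lemmas 5 and 7. So these pieces realize the demands.

Now take *any* family of paths realizing the demands. Let $E'$ consist of their constraints and the retained edges, so that $S'=(S\setminus E)\cup E'$. We have $E_0\subseteq E'$. Each thread has been replaced by a walk with the same ends and label. Hence:

(∗) For every walk in $E$ between anchors, there is a walk in $E'$ with the same ends and label.

We show that $S'$ is a witness.

*Step 3: $F\cup S'$ is satisfiable.* Add to $F_\eta$, one at a time, the constraints $K(x)$ for the variables $x$ of usable nodes. We claim that every variable $y$ of a usable node can still take every value of $K$.

Before $K(x)$ is added, the projection onto $(x,y)$ is a product or a link, and its domain and range contain $K$. If it is a product, or a link active on $K$, then each $b\in K$ has a predecessor in $K$. Otherwise it contains $K^2$. This proves the claim.

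So $F_\eta$ has a solution mapping all usable nodes into $K$. By Lemma 5, we can then put these nodes in arbitrary states.

Along the path for a demand $(x,y,\gamma)$, choose the states by transporting $\sigma_x^{-1}(\eta(x))$ through the labels. This is possible because the paths are disjoint. By (1), all constraints on the paths are satisfied. The constraints of $S_0$ are satisfied by $\eta$.

*Step 4: $I'=F\cup S'\cup\{\alpha\}$ is unsatisfiable.* Let $W^\circ$ be $W$ without its ordinary nodes. A path of $K$-edges of $I$ between variables of $W^\circ$ can cross ordinary nodes only along walks in $E$ between anchors. By (∗), $W^\circ$ therefore lies in a single $K$-component $W'$ of $I'$.

Usable nodes are ordinary, so $W'$ is contained in the union of $W$ and the ordinary nodes. All lists of $I'$ at $W'$ meet $K$. Indeed, the lists of $I$ at $W$ meet $K$ by Theorem 4(b), while the lists of $E'$ and the lists of $F$ at nodes contain $K$.

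Suppose $I'$ is satisfiable. Since $E_0\subseteq E'$, Lemma 6(2) gives a solution $\varphi$ of $I'[W',K]$ in $K$.

Within a node, the cell of $\sigma_v^{-1}(\varphi(v))$ does not depend on $v$. This is because each $K$-edge of the node induces a bijection of cells, which both $\varphi$ and the solutions of Lemma 7 respect. Call this the cell of the node.

The edges of $E'$ transport these cells according to their labels. By (∗), so does every walk in $E$ between anchors. We can therefore assign a well-defined cell to each ordinary node inside $W$, by transport along $E$ from any anchor.

Put each such node in a state belonging to its cell, and keep $\varphi$ on $W^\circ$. This assignment has values in $K$ and solves $I[W,K]$ with all members of $E$ coarsened. That contradicts Theorem 4(c). ∎

Finally, we show that the dependence on labelled paths belongs to the problem and not just to our algorithm.

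**Theorem 7.** *For every finite group $\Gamma$, there is a tame $\mathcal{ALC}$ TBox $\mathcal T_\Gamma$ such that $\mathrm{Paths}_1(\Gamma)$ reduces to the complement of $\mathrm{Keep}_{\mathcal T_\Gamma}$. Moreover, $\mathrm{Keep}_{\mathcal T}$ is in P for all tame $\mathcal T$ if and only if $\mathrm{Paths}_1(\Gamma)$ is in P for all finite $\Gamma$.*

*Proof.* Let $D$ be the disjoint union of $\Gamma$ and $\{0,1\}$. For $\gamma\in\Gamma$, let $r_\gamma$ act by left multiplication on $\Gamma$ and fix $0$ and $1$. Let $f$ fix $\Gamma$ pointwise and exchange $0$ and $1$.

The TBox states that the concepts $A_d$, for $d\in D$, partition the domain. It also contains $A_d\sqsubseteq\forall r.A_{r(d)}$ for each $d$ and each of these roles $r$. Its template is $D$ with these permutations and all singletons.

In a connected network over these basic relations and equality, the value of one variable determines all others. The possible values of that variable form the empty set, a singleton, $\Gamma$, $\{0,1\}$ or $D$. Hence every definable binary relation is a product or the graph of a permutation of its domain. So $\mathcal T_\Gamma$ is tame.

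Given a labelled graph and a triple $(s,t,\gamma_0)$, we use Lemma 1, with the vertices as variables. For every edge from $x$ to $y$ with label $\gamma$, take a fresh $z$, put $r_\gamma(x,z)$ into $G$, and put $z=y$ into $X$. Add $r_{\gamma_0}(s,z_0)$ and $f(z_0,t)$ to $G$, for a fresh $z_0$. The network $G$ is a forest of permutation constraints, so it is satisfiable. Let $\alpha$ be $s=0$.

The edges of an $s$–$t$ path with label $\gamma_0$ admit a solution in $\Gamma$, but none with $s=0$. So they form a witness.

Conversely, the edges of a witness connect $s$ to $t$. Otherwise we could assign $1$ to the component of $t$ and $0$ to the other vertices. Every solution therefore takes values in $\Gamma$ on the component of $s$, which forces each $s$–$t$ path in it to have label $\gamma_0$.

By Theorem 6, it remains to reduce $\mathrm{Paths}_k(\Gamma)$ to $\mathrm{Paths}_1(\Gamma')$ for some finite $\Gamma'$. Encoding disjoint paths in the label of one path is an idea found in [11].

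Given $l\le k$ triples $(s_i,t_i,\gamma_i)$, add an edge from $t_i$ to $s_{i+1}$, labelled by a new generator $z_i$, for each $i<l$. Work in the free product of $\Gamma$ with the free group on $z_1,\dots,z_{k-1}$. By uniqueness of normal forms, the required paths exist if and only if some $s_1$–$t_l$ path has label
$$\gamma_l\,z_{l-1}\,\gamma_{l-1}\cdots z_1\,\gamma_1 .$$
The label of any path uses each $z_i$ at most once, so it belongs to a finite set depending only on $\Gamma$ and $k$. The free product is residually finite. Hence it has a finite quotient $\Gamma'$ in which the elements of this set remain distinct. ∎

## 7 Conclusions

For $\mathcal{ALCHI}$ with equality assertions, one decidable condition separates the TBoxes for which survival under WIDTIO insertion is shown to be coNP-hard from those for which it is a routing problem in a labelled graph. Bounded conflicts, on which the algorithm of [12] relies, turn out not to be necessary for tractability.

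The classification is a P/coNP-hard dichotomy except on tame TBoxes with a non-abelian group. We have not proved those tractable. By Theorem 7, doing so for all of them is equivalent to solving the prescribed-label path problem in polynomial time for every finite group. We have also not classified equality-free ABoxes, deletion, or the new atoms that are entailed by all minimal changes.
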